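# The Price of Local Design: Communication Bounds for Optimal Subsampling in the Cox Model with Heterogeneous Sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DsubCox procedure of Zhang, Li and Wang, each site chooses subsampling probabilities from its own data and communicates once. We determine what this costs when the sites are heterogeneous, and how much communication removes the cost. The criterion is the first-order asymptotic mean squared error of the best weighted average of the local inverse-probability-weighted estimators. Subsample sizes are equal, and each site knows its own population. With $p\ge2$ covariates and at least two sites, the smallest worst-case ratio to fully coordinated subsampling is exactly $p$ in one round. For the DsubCox probabilities it is infinite. To reduce the ratio to $1+\varepsilon$, where $0<\varepsilon<p-1$, it is necessary and sufficient to send the sites of order
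$$p^2\log\{1+1/(p\varepsilon)\}$$
bits each, when uploads and shared randomness are free. The cost therefore grows like $p/\varepsilon$ until $\varepsilon$ reaches $1/p$. For $\varepsilon$ below an absolute constant, the lower bound already holds for two sites with well-conditioned covariates.

## 1 Introduction

Optimal subsampling fits a model to a small set of records, drawn with probabilities chosen to minimize the variance of the fit (Wang, Zhu and Ma, 2018). Keret and Gorfine (2023) and Zhang et al. (2024) developed it for Cox regression. For data held at several sites, Zhang, Li and Wang (2023) proposed DsubCox. Each site runs optimal subsampling by itself, and a center combines the results after one round of communication. They assumed identically distributed sites, reported encouraging simulations with different covariate distributions, and left heterogeneity open.

Under heterogeneity, the most useful records at one site are those that inform the directions which the other sites estimate poorly. A site working alone does not know these directions. Earlier work gives optimal distributed probabilities and allocations (Zhang and Wang, 2021; Yu et al., 2022; Shao, Wang and Lian, 2025), optimal aggregation weights (Gu and Chen, 2023), and optimal designs for a specified criterion (Imberg, Axelson-Fisk and Jonasson, 2023). The closest limit on uncoordinated selection that we know is due to Indyk et al. (2020). Their composable core-sets select vectors separately at each site and lose a factor $p$, up to logarithms, which is nearly optimal. That work concerns a different estimator and allows no messages to the sites.

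In this paper, we find the trade-off between statistical efficiency and the number $B$ of bits that a site receives before it samples. We use first-order asymptotic risk, and we assume that each site knows its own population. For $B=0$, the best worst-case ratio to coordinated subsampling is exactly $p$. For $B\le p^2$, the ratio exceeds one by order $p/(1+B)$, with no logarithmic factor. Beyond that, the excess decays exponentially in $B/p^2$. To our knowledge, the exact one-round lower bound and both sides of this trade-off are new.

Several tools are borrowed. The one-round upper bound is a short consequence of the change of density of Lewis (1978); see also Cohen and Peng (2015). It parallels a classical property of D-optimal designs (Kiefer and Wolfowitz, 1960). Giving the other sites large information outside a hidden subspace is a device of Indyk et al. (2020). Our random designs use the norm-based noise of Hardt and Talwar (2010), a measure-shifting argument as in Bourgain, Lindenstrauss and Milman (1989), and a shared codebook as in Harsha et al. (2010). A trade-off of similar shape arises in compressing inner products (Alon and Klartag, 2017).

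Section 2 sets up the model. Section 3 gives the algorithm and the theorems, Section 4 works through an example, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Model and Notation

There are $K\ge2$ sites. Site $k$ holds $n_k$ independent records $Z=(X,\Delta,Y)$ from a population $P_k$. Here $X\in\mathbb R^p$ is a bounded covariate with $p\ge2$, $Y$ is the observed time, and $\Delta$ is the failure indicator. Censoring is independent of failure given $X$, and the hazard follows the model of Cox (1972),
$$\lambda_k(t\mid X)=\lambda_{0k}(t)\exp(\beta_0^\top X),\qquad 0\le t\le\tau .$$
Only $\beta_0$ must be common to the sites. In our lower bounds, the sites differ only in their covariate distributions.

Write $E_k$ for expectation under $P_k$, and define
$$\bar x_k(t)=\frac{E_k\{I(Y\ge t)Xe^{\beta_0^\top X}\}}{E_k\{I(Y\ge t)e^{\beta_0^\top X}\}},\qquad M_k(t)=\Delta I(Y\le t)-\int_0^tI(Y\ge s)\lambda_k(s\mid X)\,ds .$$
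The score residual, the information matrix and the influence function are
$$\psi_k=\int_0^\tau\{X-\bar x_k(t)\}\,dM_k(t),\qquad \Psi_k=E_k(\psi_k\psi_k^\top),\qquad \phi_k=\Psi_k^{-1}\psi_k .$$

A *design* at site $k$ is a function $\pi(Z)\ge0$ with $E_k\pi=1$ for which
$$\Omega_k(\pi)=E_k(\phi_k\phi_k^\top/\pi) \tag{2.1}$$
is finite, where $0/0=0$. The site draws $r$ records with replacement, with probabilities proportional to $\pi$. It then computes the inverse-probability-weighted partial likelihood estimator $\breve\beta_k$.

Suppose that $\pi$ is bounded away from zero, $r\to\infty$ and $r=o(n_k)$. By Theorem 1 of Zhang et al. (2024), $\breve\beta_k$ is asymptotically normal with a sandwich covariance whose population form is $\Omega_k(\pi)/r$. Any design can be bounded away from zero by passing to $(1-\delta)\pi+\delta$, which increases (2.1) by a factor of at most $1/(1-\delta)$. Our results concern these limiting covariances.

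The center forms $\sum_kW_k\breve\beta_k$, where the matrices $W_k$ sum to $I$. DsubCox uses the Hessian weights $W_k=(\sum_l\Psi_l)^{-1}\Psi_k$. We allow the best weights, $W_k=(\sum_l\Omega_l^{-1})^{-1}\Omega_k^{-1}$, which need only the summaries that DsubCox already transmits. For designs $\boldsymbol\pi=(\pi_1,\dots,\pi_K)$, the asymptotic mean squared error multiplied by $r$ is
$$R(\boldsymbol\pi)=\min_{\sum W_k=I}\sum_kE_k\frac{\|W_k\phi_k\|^2}{\pi_k}=\operatorname{tr}\Big[\Big\{\sum_k\Omega_k(\pi_k)^{-1}\Big\}^{-1}\Big]. \tag{2.2}$$
By the Cauchy–Schwarz inequality, the risk under full coordination is
$$R^*=\inf_{\boldsymbol\pi}R(\boldsymbol\pi)=\min_{\sum W_k=I}\sum_k(E_k\|W_k\phi_k\|)^2 . \tag{2.3}$$

In a *$B$-bit protocol*, all parties share a random seed $\omega$. The center, which may know $P_1,\dots,P_K$, sends each site one of $2^B$ messages. Site $k$ chooses its design as a measurable function of $P_k$, $\omega$ and its message. This covers any interaction in which a site receives at most $B$ bits before sampling, whatever it uploads. One-round procedures are the case $B=0$.

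The *worst-case ratio* of a protocol is the supremum of $E_\omega R(\boldsymbol\pi)/R^*$ over all populations satisfying Assumptions 1–3 in the Appendix. Let $\rho(p,K,B)$ be its infimum over $B$-bit protocols.

## 3 Coordinated Subsample Estimation

### 3.1 Subsampling Algorithm

The population form of the DsubCox probabilities is
$$\pi_k^{\rm OSP}=(1-\delta)\frac{\|\psi_k\|}{E_k\|\psi_k\|}+\delta,\qquad 0\le\delta\le1 . \tag{3.1}$$
Replacing $\psi_k$ by $\phi_k$ gives the locally A-optimal version, and $\delta=1$ gives uniform sampling.

We standardize the residual differently. Let $T_k$ maximize $|\det T|$ subject to $E_k\|T\phi_k\|\le1$, and set
$$\pi_k^{\rm D}=\|T_k\phi_k\| . \tag{3.2}$$
These are the $\ell_1$ Lewis weights of the influence function. They solve the D-optimality equation of Imberg et al. (2023). They are also the probabilities (3.1), with $\delta=0$, after a linear change of covariates that the site can find by itself.

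> **Algorithm 1: Subsampling from a Menu**
>
> - Site $k$ forms a menu of $2^B$ designs. It consists of $\pi_k^{\rm D}$ and $2^B-1$ independent draws from the law $\mu_b$ of Lemma 3, with $b=\max\{1,B/(2C_1)\}$. The site reports $\Omega_k$ for each design.
> - The center finds the combination that minimizes (2.2) and returns a $B$-bit index to each site.
> - Each site samples from its selected design and transmits $\breve\beta_k$. The center averages with the best weights.

For $B=0$ no selection is needed, and the algorithm takes one round.

### 3.2 Asymptotic Properties

Throughout, $c$ and $C$ denote positive absolute constants, and $K\ge2$, $p\ge2$ and $B\ge0$ are arbitrary integers.

**Theorem 1.** *Under Assumptions 1–3, the following hold.*

*(a) For every design $\pi$, we have $\Omega_k(\pi_k^{\rm D})\preceq p\,\Omega_k(\pi)$.*

*(b) $\rho(p,K,0)=p$, and the designs (3.2) attain this value.*

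*(c) For every $\delta\in[0,1]$, the designs (3.1) and their locally A-optimal version have infinite worst-case ratio.*

**Remark 1.** The loss in (b) comes from heterogeneity. If all $P_k$ are equal, the triangle inequality in (2.3) gives $R^*=(E\|\phi\|)^2/K$, which the locally A-optimal designs with $\delta=0$ attain. Part (a) controls every contrast under any aggregation weights, including the Hessian weights.

The next theorem gives two lower bounds for general $B$. Its first part also covers a center that receives the subsampled records themselves. For that statement, the $k$th subsample is treated as $r$ independent draws from $\pi_k\,dP_k/\int\pi_k\,dP_k$, which is its limit as $n_k\to\infty$. Regularity is meant in Hájek's sense, with the functions $\pi_k$ held fixed as the populations vary. The risk of an estimator $\hat\beta$ is the second moment of the limit law of $\sqrt r(\hat\beta-\beta_0)$.

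**Theorem 2.** *Under Assumptions 1–3, every $B$-bit protocol obeys the following bounds.*

*(a) Its worst-case ratio is at least*
$$\max_{1\le s\le p}\ \frac ps\,2^{-B/s},$$
*where $s$ ranges over integers. This remains true if $R(\boldsymbol\pi)$ is replaced by the risk of any regular estimator based on all the subsampled records.*

*(b) Its worst-case ratio is at least*
$$1+c\,\frac{p}{p+B}\,e^{-CB/p^2}.$$
*For $K=2$, this holds even if both sites must satisfy $\frac12I\preceq\operatorname{Cov}(X)\preceq2I$.*

Our main result is that Algorithm 1 matches these bounds.

**Theorem 3.** *Under Assumptions 1–3,*
$$c\,\frac{p}{1+B}\,e^{-CB/p^2}\ \le\ \rho(p,K,B)-1\ \le\ C\,\frac{p}{1+B}\,e^{-cB/p^2}. \tag{3.3}$$
*Consequently, for $0<\varepsilon<p-1$, the least $B$ with $\rho(p,K,B)\le1+\varepsilon$ lies between two absolute positive multiples of*
$$p^2\log\Big(1+\frac1{p\varepsilon}\Big). \tag{3.4}$$

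**Remark 2.** Order $p$ bits give a constant ratio. One might expect $p\log(1/\varepsilon)$ bits to give the ratio $1+\varepsilon$, as in quantizing a vector. In fact, order $p/\varepsilon$ bits are needed throughout $1/p\le\varepsilon<1$. Our example splits the coordinates into blocks of size about $1/\varepsilon$. Within each block, the site must learn a whole quadratic form, which has about $\varepsilon^{-2}$ entries.

**Remark 3.** By Theorem 2(b), once $\varepsilon$ is below an absolute constant, the cost (3.4) is necessary for two sites whose Hessians are well conditioned and within a factor of two of each other. Uniform bounds on the Hessians, as in Assumption 4 of Zhang, Li and Wang (2023), therefore do not remove it.

## 4 Numerical Illustration

The example behind Theorem 1(c) can be evaluated exactly. Take $p=K=2$, $\beta_0=0$, a unit baseline hazard, and censoring at $\tau=\log5$, so that the censoring rate is 20%. At site 1, let $X=\pm\alpha^{-1/2}e_1$ with probability $\alpha$ and $X=\pm(1-\alpha)^{-1/2}e_2$ otherwise, with fair signs. At site 2, let $X$ be uniform on $\{\pm\sqrt2\eta e_1,\pm\sqrt2\eta^{-1}e_2\}$.

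As $\eta\to0$, site 2 determines the second coefficient and says nothing about the first. For the three rules below, all the matrices $\Omega_k$ are diagonal, so $R(\boldsymbol\pi)$ tends to the first diagonal entry of $\Omega_1$. Also $R^*\to\gamma^2\alpha$, where $\gamma=5/(2e)$ is the constant of Lemma 4.

**Table 1.** Limits of $R(\boldsymbol\pi)/R^*$ as $\eta\to0$.

| Design | Formula | $\alpha=0.5$ | $0.1$ | $0.01$ | $0.001$ |
|---|---|---|---|---|---|
| Uniform | $e^2/(5\alpha)$ | 2.96 | 14.8 | 148 | 1478 |
| (3.1), $\delta=0$ | $1+\sqrt{(1-\alpha)/\alpha}$ | 2 | 4 | 10.9 | 32.6 |
| (3.2) | $2$ | 2 | 2 | 2 | 2 |

The DsubCox rule improves on uniform sampling here. However, when the first exposure is rare, site 1 spends most of its subsample on a coefficient that site 2 already determines. For rare features within a single dataset, see Dong et al. (2026).

## 5 Concluding Remarks

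For heterogeneous sites, one-round subsampling can be improved from an unbounded worst-case loss to a factor of $p$, and no further. Theorem 3 gives the order of communication required for every smaller factor.

Three limitations remain. First, the designs depend on each site's population, and we have not analyzed the error of estimating them from a pilot sample. Second, Algorithm 1 uses exponentially large menus and does not count uploads. For large $B$ it shows that the lower bounds are tight, but it is not a practical method. Third, only Theorem 2(a) covers arbitrary regular estimators. The other results concern weighted averages of the local estimators used by DsubCox.

## Appendix

We use the following conditions at each site. Their constants may depend on the population.

**Assumption 1.** $\int_0^\tau\lambda_{0k}(t)\,dt<\infty$ and $P_k(Y\ge\tau)>0$.

**Assumption 2.** $\Psi_k$ is positive definite.

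**Assumption 3.** The covariates are bounded.

These imply that $\phi_k$ is bounded and that $v\mapsto E_k|v^\top\phi_k|$ is a norm. We write $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. Hölder's inequality gives
$$E|V|\ge(EV^2)^{3/2}/(EV^4)^{1/2}. \tag{A.1}$$
We also use four standard facts.

- **(F1)** If $\xi$ has a log-concave density, then $(E|v^\top\xi|^8)^{1/8}\le CE|v^\top\xi|$ for all $v$ (Borell, 1974).
- **(F2)** If $g$ is a standard normal vector and $a$ is fixed, then $\|g+a\|$ is stochastically at least $\|g\|$ (Anderson, 1955).
- **(F3)** A standard normal element $\Gamma$ of the traceless symmetric $d\times d$ matrices, with the Frobenius inner product, satisfies $E\|\Gamma\|_{\rm op}\le C\sqrt d$ (Vershynin, 2018, Section 4.4).
- **(F4)** In a model differentiable in quadratic mean with nonsingular information $J$, the limit law of a regular estimator has second moment at least $\operatorname{tr}J^{-1}$ (van der Vaart, 1998, Theorem 8.8).

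Lemmas 1–3 concern a single site, so we drop the index $k$. For a nonzero $p\times p$ matrix $A$, put
$$Q(\pi,A)=\frac{E(\|A\phi\|^2/\pi)}{(E\|A\phi\|)^2}.$$

**Lemma 1.** *The function $\pi^{\rm D}$ is a design, and $\Omega(\pi^{\rm D})\preceq p\,\Omega(\pi)$ for every design $\pi$. In particular, $Q(\pi^{\rm D},A)\le p$.*

*Proof.* We follow Lewis (1978). The maximizer $T$ exists by compactness and is invertible. The vector $y=T\phi$ has $E\|y\|=1$. For any matrix $H$, the function $\log|\det(I+tH)|-p\log E\|(I+tH)y\|$ is maximal at $t=0$. Differentiating gives $E(yy^\top/\|y\|)=I/p$.

For a unit vector $v$, it follows that $1/p=E\{(v^\top y)^2/\|y\|\}\le E|v^\top y|$. Hence
$$E\frac{(v^\top y)^2}{\pi^{\rm D}}=\frac1p\le p\,(E|v^\top y|)^2\le p\,E\frac{(v^\top y)^2}{\pi}.$$
The last assertion holds because $\inf_\pi Q(\pi,A)=1$. ∎

The next lemma estimates a scale $x$ from many noisy observations and a few precise ones. Choosing the level from the data is in the spirit of Lepski (1990). This step removes the logarithm from our upper bound.

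**Lemma 2.** *Let $m\ge8$ be a power of two, and let $x\ge0$. For each level $\ell\in\{4,8,\dots,m\}$, observe*
$$o_{\ell i}=xg_{\ell i}+\ell\zeta_{\ell i},\qquad i=1,\dots,\ell .$$
*All the $g_{\ell i}$ and $\zeta_{\ell i}$ are independent. The $g_{\ell i}$ are standard normal, and the $\zeta_{\ell i}$ have mean zero, variance one and eighth moments at most $C$. There is a function $\hat x\ge1$ of the observations with the following properties.*

*(a) $E\{(\hat x-x)^2/\hat x\}\le C(1+x/m)$.*

*(b) If the top-level coefficients $g_{mi}$ are instead fixed numbers with $\sum_ig_{mi}^2=m$, then $E\{(\hat x-x)^2/\hat x\}\le C$.*

*Proof.* Put $V_\ell=\ell^{-1}\sum_io_{\ell i}^2$ and $S_\ell=V_\ell-\ell^2$. Call level $\ell$ *active* if $S_\ell\ge\ell^2$. Let $\hat x=\sqrt{S_\ell}$ for the largest active level, and $\hat x=1$ if no level is active. Let $L_\ell=(\sqrt{S_\ell}-x)^2/\sqrt{S_\ell}$ if $\ell$ is active, and $L_\ell=0$ otherwise.

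(a) We have
$$E(S_\ell-x^2)^4\le C(x+\ell)^8/\ell^2,\qquad x^2EV_\ell^{-1}\le \ell/(\ell-2)\le2 . \tag{A.2}$$
The first bound is the usual one for an average of independent centered variables. The second follows from (F2), conditionally on the $\zeta_{\ell i}$, and is needed only when $x>0$.

If $\ell\ge2x$ and $\ell$ is active, then $S_\ell-x^2\ge3S_\ell/4$ and $L_\ell\le\sqrt{S_\ell}\le S_\ell^4/\ell^7$. If $\ell<2x$ and $\ell$ is active, then $S_\ell\ge V_\ell/2$, so $L_\ell\le\sqrt2\,(S_\ell-x^2)^2x^{-2}V_\ell^{-1/2}$. By (A.2) and the Cauchy–Schwarz inequality,
$$EL_\ell\le C/\ell\quad(\ell\ge2x),\qquad EL_\ell\le Cx/\ell\quad(\ell<2x). \tag{A.3}$$
If no level is active, then $V_4<32$. This event contributes at most $(1+x^2)P(V_4<32)\le65$ to the expected loss.

For $x<8$, summing (A.3) proves the claim. For $x\ge8$, let $\ell_*$ be the largest level not exceeding $x/2$, so that $\ell_*\ge\min(m,x/4)$. By (A.2), level $\ell_*$ is inactive with probability at most $C/\ell_*^2$. A lower level is used only on that event, which is independent of the lower levels. The expected loss is therefore at most
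$$C+\sum_{\ell\ge\ell_*}\frac{Cx}{\ell}+\frac C{\ell_*^2}\sum_{\ell<\ell_*}\frac{Cx}{\ell}\le C+\frac{Cx}{\ell_*}\le C\Big(1+\frac xm\Big).$$

(b) Now $S_m-x^2=2x\sum_ig_{mi}\zeta_{mi}+m\sum_i(\zeta_{mi}^2-1)$, so
$$E(S_m-x^2)^4\le Cm^2(x+m)^4 .$$
This implies the first bound in (A.2) at level $m$. If $m<2x$, it also gives $EL_m\le E(S_m-x^2)^2/(x^2m)\le C$. Thus (A.3) and the conclusion of (a) remain valid, which settles the case $x<2m$.

If $x\ge2m$, level $m$ is inactive with probability at most $Cm^2/x^4$. The expected loss is then at most $65+EL_m+(Cm^2/x^4)\,Cx\le C$. ∎

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. For each $b\ge1$, there is a law $\mu_b$ on designs, determined by $b$ and the site's population, such that for every $A\ne0$,*
$$\mu_b\Big\{\pi:\ Q(\pi,A)\le1+C\,\frac pb\,e^{-b/p^2}\Big\}\ge e^{-C_1b}.$$

*Proof.* Scale $A$ so that $f=\|A\phi\|$ has $Ef=1$. Let $\nu(v)=E|v^\top\phi|$, and let $\xi\in\mathbb R^p$ have density proportional to $e^{-\nu(\xi)}$. Write $\mathbb E$ for expectation over auxiliary random vectors, with the record held fixed.

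Polar integration gives $\mathbb E\nu(\xi)=p$. Put $\sigma=\{\mathbb E(\xi^\top\phi)^2\}^{1/2}$, a function of the record. By (F1) and Fubini's theorem, $E\sigma\le Cp$. Where $\phi\neq0$, the variable $\xi^\top\phi/\sigma$ satisfies the conditions on $\zeta$ in Lemma 2. For a standard normal $g\in\mathbb R^p$, we have $\mathbb E\nu(A^\top g)\le1$.

In each case below, a list of vectors $\mathbf y$ determines a bounded function $h$ that is at least a positive multiple of $\|\phi\|$. Thus $\pi=h/Eh$ is a design, and
$$Q(\pi,A)=Eh\cdot E(f^2/h).$$
The law $\mu_b$ is induced by a *reference* law for $\mathbf y$ that does not involve $A$. For the analysis we use a *shifted* law that depends on $A$ and on auxiliary vectors $g$.

Suppose that, given the $g$'s, the shifted law has density at most $e^\Lambda$ relative to the reference law. Suppose also that, under the shifted law, the event $\{\mathbf y\in G,\ \Lambda\le Cb\}$ has probability at least $1/4$. Then $G$ has reference probability at least $e^{-Cb}/4$. We apply this to the set $G$ of lists whose design obeys the required bound on $Q$.

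*Case 1: $b\le p$.* Under the reference law, $y_1$ and $y_2$ are independent copies of $\xi$. Set
$$h=\sigma+\{(y_1^\top\phi)^2+(y_2^\top\phi)^2\}^{1/2}.$$
Under the shifted law, $y_i=\xi_i+bA^\top g_i$ with independent standard normal $g_i$. We may take $\Lambda=b\sum_i\nu(A^\top g_i)$. Then
$$\mathbb E\Lambda\le2b,\qquad \mathbb E\,Eh\le Cp,\qquad \mathbb E\,E(f^2/h)\le\sqrt{\pi/2}\,/b .$$
The last bound uses (F2) and the mean reciprocal length of a standard normal vector in $\mathbb R^2$. By Markov's inequality, with probability at least $1/4$, all three quantities are at most four times these bounds. On that event $Q\le Cp/b$, as required.

*Case 2: $p<b\le p^2$.* Choose a power of two $m\in[8b/p,16b/p)$, and put $t=1$. Under the reference law, the vectors $y_{\ell i}$, indexed as in Lemma 2, are independent copies of $\xi/p$.

Put $\kappa=t\sigma/(mp)$. At each record with $\phi\ne0$, compute $\hat x$ from the numbers $o_{\ell i}=y_{\ell i}^\top\phi/\kappa$, and set $h=\kappa\hat x$. Set $h=0$ where $\phi=0$.

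Under the shifted law,
$$y_{\ell i}=A^\top g_{\ell i}+\frac{t\ell}{mp}\,\xi_{\ell i},$$
with independent standard normal vectors $g_{\ell i}$. Comparing the two densities shows that we may take
$$\Lambda=p\sum_{\ell,i}\Big\{\log\frac m{t\ell}+\nu(y_{\ell i})\Big\}.$$
We have $\sum_\ell\ell\le2m$, $\sum_\ell\ell\log(m/\ell)\le2m$ and $\sum_i\mathbb E\nu(y_{\ell i})\le2\ell$. Therefore
$$\mathbb E\Lambda\le Cmp\{1+\log(1/t)\}\le Cb . \tag{A.4}$$

At each record, Lemma 2(a) applies with $x=f/\kappa$. Hence $D=E\{(h-f)^2/h\}$ satisfies $\mathbb ED\le C(E\kappa+1/m)\le C/m$. Since $h+f^2/h=2f+(h-f)^2/h$, the arithmetic–geometric mean inequality gives $Q\le(1+D/2)^2$. Markov's inequality for $D$ and $\Lambda$ completes this case.

*Case 3: $b>p^2$.* Repeat Case 2 with a power of two $m\in[8p,16p)$ and $t=e^{-2b/p^2}$. At the top level of the shifted law, use $g_{mi}=\sqrt m\,e_i$ for $i\le p$ and $g_{mi}=0$ otherwise.

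Then $\sum_i(g_{mi}^\top A\phi)^2=mf^2$. By the Cauchy–Schwarz inequality, $\sum_i\nu(A^\top g_{mi})\le m$, so (A.4) still holds. Lemma 2(b) now gives
$$\mathbb ED\le CE\kappa\le Ct/m\le C(p/b)e^{-b/p^2},$$
and we conclude as before. ∎

The lower bounds use *null populations*. These have $\beta_0=0$, a unit baseline hazard, censoring only at $\tau$, and a bounded covariate with mean zero and nonsingular covariance $\Sigma$. They satisfy Assumptions 1–3. The variable $M=\Delta-Y$ is independent of $X$, with $EM=0$ and $EM^2=P(\Delta=1)$.

**Lemma 4.** *Let $\gamma=E|M|/EM^2$. Then $\gamma\le2$. For a null population and a design $\pi$, put $h(X)=E(\pi\mid X)$. Then*
$$\gamma^2\Omega(\pi)^{-1}\preceq\Sigma\{E(XX^\top/h)\}^{-1}\Sigma\preceq E(hXX^\top).$$
*The first inequality is an equality when $\pi=h(X)|M|/E|M|$.*

*Proof.* We have $E|M|=2EM_+\le2P(\Delta=1)$. Since $\bar x(t)=0$, we have $\psi=XM$ and $\phi=\Sigma^{-1}XM/EM^2$. The first inequality and its equality case follow from $E(M^2/\pi\mid X)\ge(E|M|)^2/h(X)$. The second is the matrix Cauchy–Schwarz inequality for $X\sqrt h$ and $X/\sqrt h$. ∎

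Let $U$ be uniform on $\{\pm\sqrt p\,e_j:1\le j\le p\}$. For $S\subset\{1,\dots,p\}$ and $\eta>0$, let $D_S$ be diagonal, with entries $\eta$ on $S$ and $1/\eta$ elsewhere. In a *hidden-set configuration*, all populations are null, site 1 has $\Sigma=I$, and every other site has $X=D_SU$. Let $\Pi_S$ be the coordinate projection onto $S$, and put $\mathcal J=\sum_kE_k(h_kXX^\top)$.

**Lemma 5.** *In a hidden-set configuration,*
$$\limsup_{\eta\to0}R^*\le\gamma^2(E_1\|\Pi_SX\|)^2,\qquad \frac{R(\boldsymbol\pi)}{\gamma^2}\ge\operatorname{tr}\mathcal J^{-1}\ge\sum_{j\in S}\frac1{E_1(h_1X_j^2)+Kp\eta^2}. \tag{A.5}$$
*Suppose that site 1 has $X=U$ and that $|S|=s$. Then the first bound equals $\gamma^2s^2/p$. Moreover, for every $B$-bit protocol and every $\eta$, some $S$ of size $s$ satisfies*
$$E_\omega\operatorname{tr}\mathcal J^{-1}\ge\frac{s\,2^{-B/s}}{1+Kp\eta^2}. \tag{A.6}$$

*Proof.* In (2.3), use the Hessian weights $W_1=\{I+(K-1)D_S^2\}^{-1}$ and $W_k=W_1D_S^2$. As $\eta\to0$, we have $W_1\to\Pi_S$ and $E_k\|W_k\phi_k\|=\gamma E\|W_1D_SU\|\to0$ for $k\ge2$. This proves the first bound. The second follows from Lemma 4, from $(\mathcal J^{-1})_{jj}\ge1/\mathcal J_{jj}$, and from $X_j^2\le p\eta^2$ at the other sites when $j\in S$.

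For (A.6), fix $\omega$. Site 1 has at most $2^B$ possible designs, and this menu does not depend on $S$. For each design, the numbers $a_j=E_1(h_1X_j^2)+Kp\eta^2$ have average $\bar a=1+Kp\eta^2$.

Draw $S$ uniformly among sets of size $s$. Maclaurin's inequality gives $E_S\prod_{j\in S}a_j\le\bar a^s$. The maximum of this product over the menu therefore has mean at most $2^B\bar a^s$. Since $\sum_{j\in S}a_j^{-1}\ge s(\prod_{j\in S}a_j)^{-1/s}$, Jensen's inequality gives $E_S\operatorname{tr}\mathcal J^{-1}\ge s2^{-B/s}/\bar a$. Averaging over $\omega$ proves (A.6). ∎

For the second lower bound, let $u$ be uniform on the unit sphere of $\mathbb R^d$, where $d\ge2$. For a density $h$ relative to this law, put $F(h)=d\,E(uu^\top/h)$. Let $\mathcal H_d$ be the set of traceless symmetric matrices with $\|H\|_{\rm op}\le1/10$. For $H\in\mathcal H_d$, define
$$V_H=\frac{(I+H)^{1/2}}{2E\|(I+H)^{1/2}u\|},\quad h_H(u)=2\|V_Hu\|,\quad F_H=F(h_H),\quad A_H=(F_HV_H^2F_H)^{1/2}.$$

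Put $\lambda=\sqrt{11/9}$. The values of $h_H$, and the eigenvalues of $2V_H$ and $F_H$, lie in $[\lambda^{-1},\lambda]$. The eigenvalues of $2A_H$ therefore lie in $[\lambda^{-2},\lambda^2]$. In particular,
$$A_H\preceq I,\qquad \tfrac12I\preceq A_H^{-1}-F_H^{-1}\preceq2I . \tag{A.7}$$

**Lemma 6.** *(a) We have $\operatorname{tr}(A_HF_H^{-1}A_H)=d/4$. Every density $h$ with finite $F(h)$ satisfies*
$$\operatorname{tr}\{A_HF(h)^{-1}A_H\}\le\frac d4-\frac d{3600}(E|h-h_H|)^2 .$$

*(b) There is a probability law on $\mathcal H_d$ such that, for every density $h$ and every $\eta>0$,*
$$P_H(E|h-h_H|\le\eta)\le(C\sqrt d\,\eta)^{d^2/2}.$$

*Proof.* (a) Put $W=A_HF_H^{-1}$ and $g=\sqrt d\,Wu/h_H$. Since $W^\top W=V_H^2$, we have $\|g\|^2=d/4$ everywhere, and the singular values of $W$ are at least $1/3$. Also $\sqrt d\,E(gu^\top)=A_H$. With $\tilde W=A_HF(h)^{-1}$, expanding the square gives
$$\frac d4-\operatorname{tr}\{A_HF(h)^{-1}A_H\}=E\frac{\|\sqrt d\,\tilde Wu-hg\|^2}{h}.$$
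The right side vanishes when $h=h_H$. In general, by the Cauchy–Schwarz inequality, it is at least
$$\frac d9\,(E\|Tu-zu\|)^2,\qquad\text{where } T=W^{-1}\tilde W,\quad z=h/h_H .$$

Write $T=tI+T_0$ with $\operatorname{tr}T_0=0$. The component of $Tu-zu$ orthogonal to $u$ is $w=T_0u-(u^\top T_0u)u$. For symmetric $G$, we have $E(u^\top Gu)^2=\{(\operatorname{tr}G)^2+2\operatorname{tr}G^2\}/\{d(d+2)\}$. Applying this to the symmetric part of $T_0$ and to $T_0^\top T_0$ gives
$$E\|w\|^2\ge\frac{\|T_0\|_F^2}{d+2},\qquad E\|w\|^4\le\frac{3\|T_0\|_F^4}{d(d+2)}.$$
By (A.1), $E\|T_0u\|\le\|T_0\|_F/\sqrt d\le4E\|w\|$. Hence
$$E|z-t|\le E\|Tu-zu\|+E\|T_0u\|\le5E\|Tu-zu\| .$$
Finally, $h_H\le2$ and $Eh=Eh_H=1$, so
$$E|h-h_H|\le2E|h-th_H|\le4E|z-t|\le20E\|Tu-zu\| .$$
This proves (a).

(b) We have $h_H^2/Eh_H^2=1+u^\top Hu$, with $h_H\le2$ and $Eh_H^2\ge1$. It follows that
$$E|u^\top(H-\tilde H)u|\le2E|h_H^2-h_{\tilde H}^2|\le8E|h_H-h_{\tilde H}| .$$
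Let $G$ be traceless and symmetric, and let $g$ be standard normal. Then $E|g^\top Gg|=d\,E|u^\top Gu|$. The variable $g^\top Gg$ has second moment $2\|G\|_F^2$ and fourth moment at most $C\|G\|_F^4$. By (A.1),
$$\|H-\tilde H\|_F\le Cd\,E|h_H-h_{\tilde H}| .$$
Thus $\{H:E|h-h_H|\le\eta\}$ has Frobenius diameter at most $Cd\eta$.

Take $H=\Gamma/(C_0\sqrt d)$, with $\Gamma$ as in (F3), conditioned on $H\in\mathcal H_d$. For a large absolute constant $C_0$, the conditioning event has probability at least $1/2$. The dimension of $\Gamma$ is $q=d(d+1)/2-1\ge d^2/2$. The event in (b) confines $\Gamma$ to a ball of radius $C\sqrt d\,\eta\sqrt q$. A ball of radius $a\sqrt q$ has standard normal measure at most $(\sqrt e\,a)^q$, by bounding the density by its maximum. The probability is therefore at most $\min\{1,2(C\sqrt d\,\eta)^q\}$, which gives (b) after enlarging $C$. ∎

**Proof of Theorem 1.** Part (a) is Lemma 1. Together with (2.2), it shows that the designs (3.2) have ratio at most $p$. Lemma 5 with $B=0$, $s=1$ and $\eta\to0$ shows that no one-round protocol does better. This proves (b).

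For (c), use a hidden-set configuration with $S=\{1\}$. At site 1, let $X=\pm\alpha^{-1/2}e_1$ with probability $\alpha$. Otherwise, let $X=(1-\alpha)^{-1/2}(0,\pm1,\dots,\pm1)^\top$. All signs are fair and independent.

Then $\Sigma=I$, so (3.1) and its A-optimal version coincide at site 1. They have $h_1=(1-\delta)\|X\|/E_1\|X\|+\delta$. Since $E_1\|X\|\ge1$, we obtain $E_1(h_1X_1^2)\le\alpha^{-1/2}$. Also $(E_1|X_1|)^2=\alpha$. By (A.5),
$$\liminf_{\eta\to0}R(\boldsymbol\pi)/R^*\ge\alpha^{-1/2}.$$
Letting $\alpha\to0$ proves (c). ∎

**Proof of Theorem 2.** (a) The bound for $R(\boldsymbol\pi)$ follows from Lemma 5 as $\eta\to0$.

For regular estimators, embed the same configuration in a submodel indexed by $\beta\in\mathbb R^p$. At each site, the hazard is $e^{\beta^\top X}$, and the covariate law is tilted in proportion to $e^{-\beta^\top X/2}$. At $\beta=0$, the score of a record is $X(M-1/2)$, and $|M-1/2|\le1/2+\tau$.

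The log likelihood ratios have bounded derivatives near $\beta=0$, so the subsample model is differentiable in quadratic mean. The score of a subsampled record is $X(M-1/2)$ centered under $\pi_k\,dP_k$. The information in one record from each site is thus nonsingular and at most $(1/2+\tau)^2\mathcal J$. By (F4), the risk is at least $(1/2+\tau)^{-2}\operatorname{tr}\mathcal J^{-1}$.

Since $\gamma\le2$, Lemma 5 gives a worst-case ratio of at least $(1+2\tau)^{-2}(p/s)2^{-B/s}$. Now let $\tau\to0$. Equivalently, by rescaling time, keep $\tau$ fixed and let the constant baseline hazard tend to zero.

(b) *Step 1: the populations.* Fix $2\le d\le p$. Divide the coordinates into $\lfloor p/d\rfloor$ blocks of sizes $d_j\in[d,2d)$. All populations are null. At site 1, choose block $j$ with probability $d_j/p$, and let $X$ be uniform on the sphere of radius $\sqrt p$ in that block. Its covariance is $I$.

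Draw $H_j\in\mathcal H_{d_j}$ independently from the laws of Lemma 6(b). Put
$$A=\bigoplus_jA_{H_j},\qquad \Sigma_*=\bigoplus_j(A_{H_j}^{-1}-F_{H_j}^{-1}).$$
Write $A\Sigma_*A=\sum_i\theta_iv_iv_i^\top$, where the $v_i$ are orthonormal and each lies in one block. At every other site, let
$$X=(K-1)^{-1/2}A^{-1}\sum_i\epsilon_i\sqrt{\theta_i}\,v_i ,$$
with independent fair signs $\epsilon_i$. Its covariance is $\Sigma_*/(K-1)$, so (A.7) gives the stated restriction when $K=2$. For any projection $\Pi$ onto a union of blocks, these sites satisfy
$$(K-1)\|\Pi AX\|^2=\operatorname{tr}(\Pi A\Sigma_*A)=\sum_{j\text{ in }\Pi}(\operatorname{tr}A_{H_j}-d_j/4)\quad\text{almost surely}. \tag{A.8}$$

Apply the equality case of Lemma 4, with $h=h_{H_j}$ on block $j$ at site 1 and $h=1$ at the other sites. This gives $\gamma^2\sum_k\Omega_k^{-1}=A^{-1}$. Hence
$$R^*\le\gamma^2\operatorname{tr}A\le\gamma^2p . \tag{A.9}$$

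*Step 2: the risk of arbitrary designs.* At site 1, let $a_j$ be the mean of $E(\pi_1\mid X)$ on block $j$. Let $h_j$ be its restriction to that block divided by $a_j$, viewed as a density on the unit sphere. Put $\epsilon_j^*=E|h_j-h_{H_j}|$. Then $\sum_ja_jd_j=p$, and Lemma 4 gives
$$\gamma^2\Omega_1^{-1}\preceq\bigoplus_ja_jF(h_j)^{-1}.$$

Call block $j$ *light* if $a_j\le10$, and *heavy* otherwise. Let $\Pi$ project onto the light blocks. For positive definite $J$ and symmetric $G$, we have $\operatorname{tr}J^{-1}\ge2\operatorname{tr}G-\operatorname{tr}(GJG)$. Apply this with $J=\gamma^2\sum_k\Omega_k^{-1}$ and $G=\Pi A$. Use Lemma 6(a) at site 1, and Lemma 4 with (A.8) at the other sites. The result is
$$\frac{R(\boldsymbol\pi)}{\gamma^2}\ge\sum_{\rm light}\Big\{\operatorname{tr}A_{H_j}+\frac{(1-a_j)d_j}4+\frac{a_jd_j(\epsilon_j^*)^2}{3600}\Big\}.$$
We have $\sum_{\rm light}(1-a_j)d_j=\sum_{\rm heavy}(a_j-1)d_j$. On a heavy block, $(a_j-1)d_j/4-\operatorname{tr}A_{H_j}\ge a_jd_j/8$. Therefore
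$$\frac{R(\boldsymbol\pi)}{\gamma^2}\ge\operatorname{tr}A+\sum_{\rm heavy}\frac{a_jd_j}8+\sum_{\rm light}\frac{a_jd_j(\epsilon_j^*)^2}{3600}. \tag{A.10}$$

*Step 3: counting.* Fix $\omega$. The population at site 1 does not depend on the $H_j$, so neither does its menu of at most $2^B$ designs. Call block $j$ *matched* by a design if $\epsilon_j^*\le\eta$. By Lemma 6(b), a fixed design matches block $j$ with probability at most $(C_2\sqrt d\,\eta)^{d_j^2/2}$, independently over the blocks. Here $C_2\ge1$ is absolute. Choose $\eta$ by
$$C_2\sqrt d\,\eta=2^{-40(B+p)/(pd)} .$$

A set of blocks of total dimension above $p/20$ has $\sum d_j^2/2\ge pd/40$. A fixed design matches all of them with probability at most $2^{-B-p}$. There are at most $2^{p/2}$ sets and $2^B$ designs. Thus, with probability at least $1/2$, the blocks matched by each design have total dimension at most $p/20$.

On this event, the light matched blocks satisfy $\sum a_jd_j\le p/2$. Every other block contributes at least $a_jd_j\eta^2/3600$ to (A.10). With (A.9), this gives $R(\boldsymbol\pi)/R^*\ge1+\eta^2/7200$. The ratio is always at least one. Averaging over $\omega$ and the $H_j$, we find fixed populations with
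$$\frac{E_\omega R(\boldsymbol\pi)}{R^*}\ge1+\frac{\eta^2}{14400}\ge1+\frac cd\,2^{-80B/(pd)} .$$
Take $d=\max\{2,\lceil B/p\rceil\}$ if $B\le p^2$, and $d=p$ otherwise. This proves (b). ∎

**Proof of Theorem 3.** *Lower bound.* For $B=0$, Theorem 1 gives $\rho-1=p-1\ge p/2$. For $1\le B\le p/4$, Theorem 2(a) with $s=B$ gives $\rho-1\ge p/(2B)-1\ge p/(4B)$. For $B>p/4$, use Theorem 2(b) and $p+B\le5B$.

*Upper bound.* If $B<2C_1$, it suffices to use $\rho\le p$. Otherwise, Algorithm 1 uses $b=B/(2C_1)$. Let $W_1^*,\dots,W_K^*$ attain (2.3). For $W_k^*\ne0$, the probability that no random design in the menu meets the bound of Lemma 3 with $A=W_k^*$ is at most
$$\exp\{-(2^B-1)e^{-B/2}\}\le Ce^{-B}.$$
Even then, $\pi_k^{\rm D}$ has $Q\le p$. Hence
$$E_\omega\min_{\pi\in\text{menu}}Q(\pi,W_k^*)\le1+C\frac pb\,e^{-b/p^2}+Cpe^{-B}\le1+C\frac p{1+B}\,e^{-cB/p^2}.$$
Multiply by $(E_k\|W_k^*\phi_k\|)^2$ and sum over $k$. By (2.2), the center's choice does at least as well. This proves (3.3).

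*Inversion.* Since $\varepsilon<p-1$, Theorem 1 shows that $B\ge1$ is needed. Put $x=B/p^2$ and $y=1/(p\varepsilon)$. By (3.3), a ratio of at most $1+\varepsilon$ requires $xe^{Cx}\ge cy$, and it is achieved when $xe^{cx}\ge Cy$. For $a>0$,
$$(e^{ax}-1)/a\le xe^{ax}\le e^{(a+1)x}-1 .$$
Both thresholds for $x$ are therefore of order $\log(1+y)$. Rounding $B$ up to an integer changes only the constant, because $p^2\log(1+y)\ge1/2$. This proves (3.4). ∎
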